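\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Sign Herdability of Damped Single-Input Systems\\ Over Arbitrary Signed, Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signed, directed graph is sign herdable if every linear system with its sign pattern can have all states driven above any threshold. This paper characterizes sign herdability for graphs of arbitrary topology that have a single input and a negative self-loop at every state. Such a graph is sign herdable if and only if the input reaches every node and, for each $d$, all edges from distance $d-1$ to distance $d$ have the same sign. The condition can be tested in linear time. Its sufficiency follows from known arguments, and the contribution is its necessity. The same condition is shown to be exact for single-input signed consensus networks, with directed or with symmetric weights. For fixed edge weights whose shortest walks do not cancel, we also characterize single-input herdability under all damping rates. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time test of sign herdability exists for damped graphs with two inputs.
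\end{abstract}

\section{Introduction}

Many control tasks on networks ask only that every state become large enough. Ruf, Egerstedt and Shamma \cite{res18} formalized this requirement as herdability. A system
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu,\qquad A\in\R^{n\times n},\ B\in\R^{n\times m},
\end{equation}
is \emph{completely herdable} if, from any initial condition, some input brings all states simultaneously above any prescribed threshold.

For instance, let each state measure the interest of a group in a product. Groups imitate or oppose one another, and interest fades unless it is reinforced. An advertiser may know who imitates whom, but is unlikely to know the strength of each influence or the rate of fading. The useful guarantee is then \emph{sign herdability}, meaning herdability for all weights with the given signs. Fading appears in the graph as a negative self-loop at every state, and we call such graphs \emph{self-damped}.

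Earlier guarantees of this kind fall into two groups. The first consists of sufficient conditions. Theorem~5 of \cite{res18} proves sign herdability when every node is reached, from some input and at some length, in such a way that all walks of that length from that input have the same sign. This was relaxed by successively discarding nodes already known to be herdable \cite{res19,dv21}. Other sufficient conditions use walks or graph partitions \cite{sck19,sk20}. Closest to this paper, De Pasquale and Valcher showed that an undirected tree with one leader is herdable if the edges between any two consecutive distance layers share a sign \cite[Prop.~6]{dv23}. Their argument is not limited to trees \cite[Prop.~5]{dv21}.

The second group consists of exact results for special topologies: out-branchings \cite[Thm.~6]{res18}, and undirected trees of depth at most two \cite[Props.~10, 11]{dv23}. Pradeep and Tripathy \cite{pt25} consider arbitrary topologies, but ask the different question of whether \emph{some} choice of weights is herdable. They observe that a layer of mixed signs prevents herding on a directed tree, and need not do so on other graphs.

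This paper replaces the sufficient condition of \cite{res18} by a necessary and sufficient one for all self-damped graphs with a single input (Theorem~\ref{th:sign}). No assumption is made on the topology. One layer of mixed signs destroys sign herdability, whatever cycles and longer walks the graph contains. Moreover, for suitable weights the input has no effect on the sum of the states in and beyond the first such layer. If the edge weights are fixed and shortest walks do not cancel, an obstruction can be produced by the damping rates alone (Theorem~\ref{th:weight}). The layer condition is also exact for single-input signed consensus, in which the damping is dictated by the edge weights (Theorem~\ref{th:cons}).

Section~\ref{sec:cert} recalls how a loss of herdability is certified. Section~\ref{sec:layers} introduces distance layers and the known sufficient condition. Section~\ref{sec:nec} contains the main construction, which Section~\ref{sec:sign} applies to signed graphs. Section~\ref{sec:two} explains the restriction to one input, and Section~\ref{sec:conc} concludes.

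\subsection*{Notation:}
The states are indexed by $\cV=\{1,\dots,n\}$. The $v$-th standard basis vector is $e_v$, and $\mathbf 1_{\cZ}$ is the indicator vector of $\cZ\subseteq\cV$. Inequalities between vectors hold element-wise. When $m=1$ we write $b$ for $B$. The relative degree of a nonzero rational function is the degree of its denominator minus that of its numerator.

\section{Characterizing Loss of Herdability}\label{sec:cert}

Let $\cC=\cC(A,B)=[B,AB,\dots,A^{n-1}B]$. System \eqref{eq:sys} is completely herdable if and only if $\range(\cC)$ contains a positive vector \cite[Cor.~1]{res18}. Following \cite{res19}, a state $v$ is \emph{strictly herdable} if $\range(\cC)$ contains a non-negative vector that is positive at $v$.

\begin{definition}
A \emph{certificate} for $(A,B)$ is a nonzero vector $y\ge0$ with $y^\top\cC=0$.
\end{definition}

By the Cayley--Hamilton theorem, $y^\top\cC=0$ is equivalent to $y^\top A^kB=0$ for all $k\ge0$, and hence to $y^\top(sI-A)^{-1}B\equiv0$. The next lemma also appears in \cite[Prop.~2]{pt25}.

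\begin{lemma}\label{lem:cert}
A system is completely herdable if and only if it has no certificate. No state in the support of a certificate is strictly herdable.
\end{lemma}
\begin{proof}
By Gordan's theorem, a subspace contains a positive vector if and only if no nonzero $y\ge0$ is orthogonal to it. A non-negative vector orthogonal to such a $y$ vanishes on the support of $y$.
\end{proof}

We will use the standard fact that $\range(\cC)$ is unchanged when $A$ is replaced by $A+cI$ or by $A+BF$. In particular, any diagonal can be made negative without changing the certificates.

\section{Characterizing Systems via Distance Layers}\label{sec:layers}

The weighted graph of $(A,B)$ has a node for each state and each input. It has an edge $w\to v$ of weight $A_{vw}$ whenever $A_{vw}\ne0$, and edges from the inputs given in the same way by $B$. The weight of a walk is the product of its edge weights. Keeping only the signs gives the signed graph $G^s$, and any system with this signed graph is a \emph{realization} of $G^s$. The graph is \emph{input connectable} if every state is reached by a walk from an input. It is \emph{undirected} if $\sgn A_{vw}=\sgn A_{wv}$ for all states $v,w$.

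\begin{definition}
$G^s$ is \emph{sign herdable} if all its realizations are completely herdable. It is \emph{self-damped} if every state has a negative self-loop.
\end{definition}

Until Section~\ref{sec:two} there is a single input $u$. Let $\delta(v)$ be the length of a shortest walk from $u$ to $v$, with $\delta(v)=\infty$ if there is none. The \emph{layers} are $\cL_0=\{u\}$ and $\cL_d=\{v:\delta(v)=d\}$. For $v\in\cL_d$ let $\rho_v$ be the total weight of the shortest walks from $u$ to $v$, and put $\rho_u=1$. A shortest walk uses no self-loop, so $\delta$ and $\rho$ do not depend on the diagonal of $A$.

The entry $(A^{d-1}b)_v$ is the total weight of the walks of length $d$ from $u$ to $v$. Therefore
\begin{equation}\label{eq:tri}
(A^{d-1}b)_v=\begin{cases}\rho_v&\text{if }\delta(v)=d,\\ 0&\text{if }\delta(v)>d.\end{cases}
\end{equation}
This triangular form underlies distance bounds on the controllable subspace \cite{zcc14}. Its use in the next lemma follows \cite{dv21,dv23}.

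\begin{lemma}\label{lem:suff}
Suppose that, for each $1\le j<d$, the numbers $\rho_v$ with $v\in\cL_j$ are all positive or all negative. Then $\range(\cC)$ contains a vector that is positive on $\cL_1\cup\dots\cup\cL_{d-1}$ and zero elsewhere.
\end{lemma}
\begin{proof}
Start with $x=0$. Suppose $x\in\range(\cC)$ is positive on $\cL_1\cup\dots\cup\cL_{j-1}$ and zero elsewhere. By \eqref{eq:tri}, for the right sign and large $\gamma$, the vector $\gamma x\pm A^{j-1}b$ is positive on $\cL_1\cup\dots\cup\cL_j$ and zero elsewhere.
\end{proof}

A converse cannot be read off from \eqref{eq:tri}, because later columns of $\cC$ can repair a layer of mixed signs. Consider
\[
A=\begin{bmatrix}a_1&0&\alpha_3&0\\0&a_2&0&0\\ \alpha_1&0&a_3&0\\0&-\alpha_2&0&a_4\end{bmatrix},\qquad
b=\begin{bmatrix}\beta_1\\ \beta_2\\0\\0\end{bmatrix},
\]
with all $\alpha_i,\beta_i>0$. On $\cL_2=\{3,4\}$ we have $\rho_3>0>\rho_4$, and any certificate is supported on $\cL_2$. If all $a_i=0$, the transfer functions to states $3$ and $4$ are nonzero multiples of $1/(s^2-\alpha_1\alpha_3)$ and $1/s^2$. These are independent, so the undamped graph is sign herdable.

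Now take all $\alpha_i=\beta_i=1$ and $(a_1,\dots,a_4)=(-2,-1,-2,-3)$. The two transfer functions become $\pm1/((s+1)(s+3))$, so $e_3+e_4$ is a certificate.

Such cancellations are exceptional. By Lin's theorem \cite{lin74}, almost every realization of an input connectable, self-damped graph is controllable. The next section shows that the cancellations can nevertheless be arranged on any topology.

\section{A Necessary Condition Under Unknown Damping}\label{sec:nec}

We use standard properties of spectral projections \cite{kato}. Let $M$ be a real matrix, and let $\Gamma$ be a circle that is centered on the real axis and avoids the spectrum of $M$. Then
\[
\Pi=\frac1{2\pi\mathrm i}\oint_\Gamma(sI-M)^{-1}\,ds
\]
is a real projection that commutes with $M$. Its rank is the number of eigenvalues inside $\Gamma$, counted with multiplicity. Inserting a factor $s-\lambda$ in the integrand gives $(M-\lambda I)\Pi$. The projections for disjoint discs that cover the spectrum sum to $I$.

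We also need the following observation.

\smallskip
\noindent\textbf{(P)} \emph{If $\Pi$ has rank $|\mathcal U|$ and its principal submatrix on $\mathcal U\subseteq\cV$ is invertible, then any vector in its column space or row space that vanishes on $\mathcal U$ is zero.}
\smallskip

\noindent Indeed, restriction to $\mathcal U$ maps either space onto $\R^{\mathcal U}$, and the dimensions agree.

\begin{lemma}\label{lem:key}
Let $d\ge1$ with $\cL_d\ne\emptyset$, and let $\cZ=\{v\in\cV:\delta(v)\ge d\}$. Suppose that $\rho_v\ne0$ for all $v\in\cV\setminus\cZ$. Let $y\in\R^n$ have support exactly $\cZ$ and satisfy
\begin{equation}\label{eq:bal}
\sum_{v\in\cL_d}y_v\rho_v=0.
\end{equation}
Then $y^\top\cC(A+D,b)=0$ for some real diagonal matrix $D$.
\end{lemma}
\begin{proof}
We split the spectrum into $d$ clusters. The diagonal is then tuned so that $b$ excites one mode in each of the first $d-1$ clusters and $y$ observes one mode in the last. Only $d$ modes then remain to be cancelled.

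\emph{Step 1: scaling.} Define the level $\ell(v)=\min\{\delta(v),d\}$ and let $\cV_j=\{v:\ell(v)=j\}$. Thus $\cV_j=\cL_j$ for $1\le j<d$ and $\cV_d=\cZ$. Every edge $w\to v$ has $\ell(v)\le\ell(w)+1$. Hence the matrix $M=M(\varepsilon,a)$ given by
\[
M_{vv}=\ell(v)+a_v,\quad M_{vw}=\varepsilon^{1+\ell(w)-\ell(v)}A_{vw}\ \ (v\ne w)
\]
is polynomial in $(\varepsilon,a)\in\R\times\R^n$.

For $\varepsilon>0$ put $S=\diag(\varepsilon^{\ell(v)})$. Then $M=\varepsilon S^{-1}(A+D)S$, where $D_{vv}=M_{vv}/\varepsilon-A_{vv}$. Since $b$ is supported in $\cV_1$ and $y$ in $\cV_d$,
\begin{equation}\label{eq:scale}
y^\top M^kb=\varepsilon^{k+1-d}\,y^\top(A+D)^kb.
\end{equation}
By \eqref{eq:tri} and \eqref{eq:bal}, for every $a$ and every $\varepsilon>0$,
\begin{equation}\label{eq:first}
y^\top M^kb=0\qquad(0\le k\le d-1).
\end{equation}

\emph{Step 2: the limit.} With respect to $\cV_1,\dots,\cV_d$, the matrix $M_0=M(0,0)$ is block lower bidiagonal. Its diagonal blocks are $jI$, and its subdiagonal blocks are the blocks $A_{[j,j-1]}$ of $A$. So $R_0=(sI-M_0)^{-1}$ is block lower triangular, and for $i\ge k$ its $(i,k)$ block is
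\[
\frac{A_{[i,i-1]}\cdots A_{[k+1,k]}}{(s-k)(s-k-1)\cdots(s-i)},
\]
where the empty matrix product is $I$. All poles are simple, so $R_0=\sum_{j=1}^d\Pi_j^0/(s-j)$. The $(i,k)$ block of $\Pi^0_j$ vanishes unless $k\le j\le i$, and the $(j,j)$ block is $I$. Taking residues also gives
\begin{equation}\label{eq:res}
(\Pi_j^0b)_v=\frac{\rho_v}{(j-1)!}\qquad(v\in\cV_j,\ j<d).
\end{equation}

For $(\varepsilon,a)$ near zero let $\Pi_j$ be the spectral projection of $M$ for the circle $|s-j|=1/3$, and put $T_j=(M-jI)\Pi_j$. These matrices are analytic in $(\varepsilon,a)$, with values $\Pi_j^0$ and $0$ at the origin. Near the origin the $\Pi_j$ sum to $I$, and (P) applies to $\Pi_j$ with $\mathcal U=\cV_j$.

\emph{Step 3: tuning the diagonal.} Define $F(\varepsilon,a)\in\R^n$ by
\[
F_v=\begin{cases}(T_jb)_v&\text{if }v\in\cV_j,\ j<d,\\ (y^\top T_d)_v&\text{if }v\in\cZ.\end{cases}
\]
Then $F(0,0)=0$. Let $\Delta=\diag(a)$. At the origin, the derivative of $T_j$ in the direction $(0,a)$ is
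\[
\frac1{2\pi\mathrm i}\oint_{|s-j|=1/3}(s-j)R_0\Delta R_0\,ds=\Pi_j^0\Delta\Pi_j^0.
\]

Let $v\in\cV_j$ with $j<d$. Row $v$ of $\Pi_j^0$ is supported on levels at most $j$, while $\Delta\Pi_j^0b$ is supported on levels at least $j$. Only level $j$ contributes to their product, so by \eqref{eq:res} the derivative of $F_v$ is $a_v\rho_v/(j-1)!$. For $v\in\cZ$ we have $\Pi_d^0e_v=e_v$, so the derivative of $F_v$ is $a_vy_v$.

Thus $\partial F/\partial a$ is diagonal and invertible at the origin. The implicit function theorem gives, for every small $\varepsilon>0$, a small $a$ with $F(\varepsilon,a)=0$. Fix such a pair.

\emph{Step 4: cancellation.} The vector $T_jb$ lies in the column space of $\Pi_j$, and $y^\top T_d$ lies in the row space of $\Pi_d$. By (P), $T_jb=0$ for $j<d$ and $y^\top T_d=0$. That is,
\[
M\Pi_jb=j\,\Pi_jb\ \ (j<d),\qquad y^\top\Pi_dM=d\,y^\top\Pi_d.
\]
Since the $\Pi_j$ commute with $M$ and sum to $I$,
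\[
y^\top M^kb=\sum_{j=1}^d j^k\,y^\top\Pi_jb\qquad(k\ge0).
\]
Equations \eqref{eq:first} now form a nonsingular Vandermonde system for the $d$ numbers $y^\top\Pi_jb$, so all of them vanish. Hence $y^\top M^kb=0$ for every $k$, and \eqref{eq:scale} completes the proof.
\end{proof}

Lemma~\ref{lem:key} alters no edge between distinct nodes. It therefore applies when the interactions are known and only the damping is uncertain.

\begin{theorem}\label{th:weight}
Let $(A,b)$ be input connectable, with $\rho_v\ne0$ for all $v$. Then $(A-D,b)$ is completely herdable for every diagonal $D$ with positive diagonal entries if and only if, within each layer, all $\rho_v$ have the same sign.
\end{theorem}
\begin{proof}
(Sufficiency) Apply Lemma~\ref{lem:suff}.

(Necessity) If $\rho$ takes both signs on $\cL_d$, then \eqref{eq:bal} has a solution $y\ge0$ with support exactly $\cZ$. By Lemma~\ref{lem:key}, $y$ is a certificate for $(A+D',b)$ with $D'$ diagonal. Take $D=cI-D'$ with $c$ large.
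\end{proof}

On a given input connectable graph, each $\rho_v$ is a nonzero polynomial in the weights, so the hypothesis holds for almost all weights. Without it, $\rho$ does not determine the answer. To see this, take edges of weight $1$ from $u$ to states $1,2,3$, edges $1\to4$, $3\to5$, $5\to3$, $5\to4$ of weight $1$, and an edge $2\to4$ of weight $-1$. Then $\rho_4=0$ and $\rho_5=1$, so a certificate must be a multiple of $e_4$. With diagonal entries $a_i$, this requires
\[
\frac{a_2-a_1}{(s-a_1)(s-a_2)}=\frac1{(s-a_3)(s-a_5)-1}.
\]
The poles on the left would be at distance $1$, while those on the right are at distance at least $2$. So the system is herdable for every diagonal. Deleting $5\to4$ leaves $\rho$ unchanged, but makes $e_4$ a certificate when $a_1=a_2$.

\section{Layer Based Sign Herdability}\label{sec:sign}

For signed graphs no hypothesis on cancellation is needed.

\begin{definition}
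A layer $\cL_d$ with $d\ge1$ is \emph{uniform} if it is nonempty and all edges from $\cL_{d-1}$ to $\cL_d$ have the same sign. Let $d^\ast$ be the least $d\ge1$ for which $\cL_d$ is not uniform, and put
\[
\cK=\cL_1\cup\dots\cup\cL_{d^\ast-1},\qquad \cZ=\cV\setminus\cK.
\]
\end{definition}

Thus $\cK=\cV$ exactly when the graph is input connectable and every nonempty layer of states is uniform. One breadth-first search computes $\cK$, in time linear in the size of the graph.

\begin{theorem}\label{th:sign}
Let $G^s$ be self-damped, with a single input.
\begin{enumerate}
\item In every realization, $\range(\cC)$ contains a vector that is positive on $\cK$ and zero on $\cZ$.
\item In some realization, $\mathbf 1_{\cZ}^\top\cC=0$. If $G^s$ is undirected, this realization can be chosen with $A$ symmetric.
\end{enumerate}
Consequently, $\cK$ is exactly the set of states that are strictly herdable in every realization, and $G^s$ is sign herdable if and only if $\cK=\cV$.
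\end{theorem}
\begin{proof}
Write $d=d^\ast$ and $A_{vu}=b_v$. For $v\in\cL_j$,
\begin{equation}\label{eq:rec}
\rho_v=\sum_{w\in\cL_{j-1}}A_{vw}\rho_w.
\end{equation}
By induction, in every realization $\rho$ is nonzero and of constant sign on each $\cL_j$ with $j<d$. Lemma~\ref{lem:suff} gives the first statement.

If $\cL_d$ is empty, no node of $\cZ$ is reachable from $u$, and the second statement holds for all weights. Otherwise, edges of both signs lead from $\cL_{d-1}$ to $\cL_d$. Give magnitude $\gamma>0$ to the positive ones, and to their reverse edges where these exist. Give magnitude $1$ to all other edges. The resulting $A$ is symmetric if $G^s$ is undirected. By \eqref{eq:rec},
\[
\sum_{v\in\cL_d}\rho_v=\gamma\,r_+-r_-,
\]
where $r_+$ and $r_-$ are the sums of $\rho_w$ over the positive and the negative edges $w\to v$ from $\cL_{d-1}$ to $\cL_d$. Both sums are nonzero, have the same sign, and do not depend on $\gamma$. Taking $\gamma=r_-/r_+$ gives \eqref{eq:bal} for $y=\mathbf 1_{\cZ}$. Apply Lemma~\ref{lem:key}, and subtract a large multiple of $I$ to make the diagonal negative.

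The final assertions follow from Lemma~\ref{lem:cert}.
\end{proof}

Edges between distinct nodes of one layer, and edges to earlier layers, thus have no influence on sign herdability. The gain over \cite[Thm.~5]{res18} is visible already for the self-damped path $u\to1\to2$ with two positive edges. For each $d\ge2$, the walks of length $d$ to states $1$ and $2$ have opposite signs. That theorem therefore does not apply, although the path is sign herdable.

We next consider signed consensus \cite{alt13} on a graph without self-loops:
\begin{equation}\label{eq:cons}
\dot x_v=\sum_{w\in\cV\cup\{u\}}\bigl(W_{vw}x_w-|W_{vw}|x_v\bigr),\qquad x_u=u.
\end{equation}
Here $W_{vw}$ is the weight of $w\to v$. If $u$ has a single, positive edge, then \eqref{eq:cons} differs from the usual Laplacian system with one leader only by state feedback and a scaling of the input. The two systems then have the same $\range(\cC)$.

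In \eqref{eq:cons} the diagonal is no longer free. For symmetric weights its role will be taken over by the edges of a forest, which requires one more lemma.

\begin{lemma}\label{lem:forest}
Consider a rooted forest in which each non-root $v$ is joined to its parent $p(v)$ by an edge of sign $\sigma_v$. Put $g_r=e_r$ for each root $r$, and $g_v=e_v-\sigma_ve_{p(v)}$ otherwise. The $g_v$ form a basis, and there is a positive vector $y=\sum_v\mu_vg_v$ with $\mu_v>0$ and $g_v^\top y>0$ for all $v$.
\end{lemma}
\begin{proof}
The $g_v$ form a triangular basis. The coefficients of any $y$ satisfy $\mu_v=y_v+\sum_c\sigma_c\mu_c$, where $c$ runs over the children of $v$.

It suffices to treat one tree, and we use induction on its size. Put $y_r=1$ at the root, and take a solution on the subtree of each child $c$. These solutions may be scaled independently by positive constants. Scale those with $\sigma_c=1$ so that $y_c>1$. Scale those with $\sigma_c=-1$ so that their $\mu_c$ sum to less than $1$. Then $\mu_r>0$, and $g_c^\top y=y_c-\sigma_c>0$ for each child $c$.
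\end{proof}

\begin{theorem}\label{th:cons}
Let $G^s$ have a single input and no self-loops. System \eqref{eq:cons} is completely herdable for all weights with the signs of $G^s$ if and only if $\cK=\cV$. If $G^s$ is undirected, the same holds when the weights between states are required to be symmetric.
\end{theorem}
\begin{proof}
(Sufficiency) The proof of the first statement of Theorem~\ref{th:sign} is valid for any diagonal.

For necessity, suppose $\cK\ne\cV$. A state that is not reachable from $u$ gives a zero row of $\cC$. So we may assume that $G^s$ is input connectable, and that edges of both signs lead from $\cL_{d-1}$ to $\cL_d$, where $d=d^\ast$.

(Necessity, directed weights) Add negative self-loops and take a pair $(A,b)$ with a certificate $y$ from Theorem~\ref{th:sign}. Shift $A$ so that its diagonal is non-negative. Let $|A|$ and $|b|$ denote entry-wise absolute values, and let $c$ exceed the spectral radius of $|A|$. The vector
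\[
q=(cI-|A|)^{-1}|b|=\sum_{k\ge0}c^{-k-1}|A|^k|b|
\]
is positive by input connectability. Put $E=\diag(q)$, $A'=E^{-1}(A-cI)E$ and $b'=E^{-1}b$. Dividing row $v$ of $(|A|-cI)q+|b|=0$ by $q_v$ gives
\[
A'_{vv}+\sum_{w\ne v}|A'_{vw}|+|b'_v|=0.
\]
Hence $(A',b')$ has the form \eqref{eq:cons} with the required signs, and $Ey$ is a certificate for it.

(Necessity, symmetric weights) We follow the plan of Lemma~\ref{lem:key}, with the same $\ell$, $\cV_j$ and $S$. The clusters are now separated by time scales, as in singular perturbation theory \cite{kko}.

\emph{Step 1: the weights.} For each state $v\notin\cL_d$ choose a parent $p(v)\in\cL_{\delta(v)-1}$ with an edge to $v$. On $\cZ$ this gives a forest whose roots are the nodes of $\cL_d$.

Call the edges from $\cL_{d-1}$ to $\cL_d$ \emph{entry edges}. Suppose $n_+$ of them are positive and $n_-$ are negative. For a parameter $\theta>0$, put $\varphi_e=\theta/n_+$ on positive entry edges and $\varphi_e=1/n_-$ on negative ones. Then
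\begin{equation}\label{eq:flow}
\sum_e\sgn(e)\varphi_e=\theta-1.
\end{equation}

Take $y$ from Lemma~\ref{lem:forest}, extended by zero on $\cK$. Scale it on each tree so that $\mu_r$ equals the sum of $\varphi_e$ over the entry edges into the root $r$. Thus $y$ depends analytically on $\theta$. Put
\[
\omega_v^0=1\ \ (v\in\cK),\qquad \omega^0_v=\frac{\mu_v}{g_v^\top y}\ \ (v\in\cZ).
\]
These numbers are positive and independent of $\theta$.

For $\varepsilon>0$ and $(\omega,\theta)$ near $(\omega^0,1)$, assign the following magnitudes, equal in both directions between states:
\begin{itemize}
\item $\varepsilon^{\ell(v)}\omega_v$ to the edge between $v\notin\cL_d$ and $p(v)$;
\item $\varepsilon^d\omega_r\varphi_e/\mu_r$ to an entry edge $e$ into $r\in\cL_d$;
\item $\varepsilon^{d+1}$ to every other edge.
\end{itemize}
Write the resulting system \eqref{eq:cons} as $\dot x=-Qx+bu$. The matrix $Q$ is symmetric.

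\emph{Step 2: the limit.} Every edge at $v$ carries a power of $\varepsilon$ that is at least $\ell(v)$. Hence $H=S^{-1}Q$ and $S^{-1}b$ are polynomial in $\varepsilon$. At $\varepsilon=0$, $H$ is block lower bidiagonal, with positive definite diagonal blocks
\[
H_j=\diag(\omega_v)_{v\in\cV_j}\ \ (j<d),\qquad H_d=\sum_{v\in\cZ}\omega_vg_vg_v^\top.
\]
So $\zeta=Q^{-1}b=H^{-1}S^{-1}b$ extends analytically to $\varepsilon=0$.

At $\varepsilon=0$, the rows of $H\zeta=S^{-1}b$ in $\cK$ show that, for $v\in\cK$, the entry $\zeta_v=\pm1$ is the sign of the path of parents from $u$ to $v$. By uniformity this sign has a common value $\tau$ on $\cL_{d-1}$, where $\tau=1$ if $d=1$. The rows in $\cZ$ read
\[
\sum_{v\in\cZ}\omega_v(g_v^\top\zeta)g_v=\tau\sum_{r\in\cL_d}\frac{\omega_r}{\mu_r}\Bigl(\sum_{e\text{ into }r}\sgn(e)\varphi_e\Bigr)g_r,
\]
where the inner sum is over entry edges. Comparing coefficients and using \eqref{eq:flow}, we obtain at $\varepsilon=0$
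\begin{equation}\label{eq:dc}
y^\top\zeta=\sum_{v\in\cZ}\mu_v\,g_v^\top\zeta=\tau(\theta-1).
\end{equation}

Fix a circle $\Gamma$ in the open right half-plane, centered on the real axis, that encloses the spectra of all $H_j$ at $\omega^0$. For a given $j$ put
\[
J=\diag(\varepsilon^{\max\{j-\ell(v),0\}}),\quad J'=\diag(\varepsilon^{\max\{\ell(v)-j,0\}}).
\]
At $\varepsilon=0$ the matrix $sJ-J'H$ is block lower triangular. Its diagonal blocks are $-H_i$ for $i<j$, then $sI-H_j$, and $sI$ for $i>j$. It is therefore invertible for all $s\in\Gamma$ and all parameters near $(0,\omega^0,1)$. For $\varepsilon>0$,
\[
(sI-\varepsilon^{-j}Q)^{-1}=(sJ-J'H)^{-1}J.
\]
The right side is analytic at $\varepsilon=0$. There it is block diagonal, with blocks $0$ for $i<j$, then $(sI-H_j)^{-1}$, and $s^{-1}I$ for $i>j$.

Let $\Pi_j$ be the spectral projection of $\varepsilon^{-j}Q$ for $\Gamma$, and put $T_j=(\varepsilon^{-j}Q-I)\Pi_j$. Both extend analytically to $\varepsilon=0$. There all their blocks vanish except the $(j,j)$ blocks, which are $I$ and $H_j-I$ respectively. For small $\varepsilon>0$, continuity of the trace shows that $\Pi_j$ has rank $|\cV_j|$, so (P) applies. The discs bounded by the circles $\varepsilon^j\Gamma$ are disjoint and the ranks add up to $n$, so $\sum_j\Pi_j=I$.

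\emph{Step 3: tuning the weights.} Consider the following $n+1$ equations in $(\omega,\theta)$:
\begin{gather*}
(T_j\zeta)_v=0\quad(v\in\cV_j,\ j<d),\\
(T_dy)_v=0\quad(v\in\cZ),\qquad y^\top\Pi_d\zeta=0.
\end{gather*}
At $\varepsilon=0$, using \eqref{eq:dc}, they become
\begin{gather*}
\pm(\omega_v-1)=0\quad(v\in\cK),\\
\sum_{v\in\cZ}(\omega_v-\omega_v^0)(g_v^\top y)g_v=0,\qquad \tau(\theta-1)=0.
\end{gather*}
They hold at $(\omega^0,1)$. The Jacobian there is invertible, because the $g_v$ form a basis and $g_v^\top y>0$. The implicit function theorem gives a solution near $(\omega^0,1)$ for each small $\varepsilon>0$. Fix one.

\emph{Step 4: cancellation.} By (P), $Q\Pi_j\zeta=\varepsilon^j\Pi_j\zeta$ for $j<d$, and $Q\Pi_dy=\varepsilon^d\Pi_dy$. The matrices $Q$ and $\Pi_d$ are symmetric and $y^\top\Pi_d\zeta=0$, so
\[
y^\top Q^kb=y^\top Q^{k+1}\zeta=\sum_{j=1}^{d-1}\varepsilon^{j(k+1)}\,y^\top\Pi_j\zeta.
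\]
By \eqref{eq:tri} the left side is zero for $0\le k\le d-2$. The numbers $\varepsilon^j$ are distinct and nonzero, so all $y^\top\Pi_j\zeta$ vanish. Hence $y$ is a certificate.
\end{proof}

\section{The Restriction to One Input}\label{sec:two}

Theorem~\ref{th:sign} has no efficiently testable counterpart for two inputs, unless $\mathrm P=\mathrm{NP}$. Recall that $\exists\R$ is the class of problems reducible in polynomial time to the existential theory of the reals. The class $\forall\R$ consists of their complements and contains coNP.

Let $\chi$ assign a sign $\pm1$ to each triple $i<j<k$ in $\{1,\dots,N\}$. Call $\chi$ \emph{realizable} if there are $N$ points in the plane whose triples have these orientations. Deciding realizability is $\exists\R$-complete \cite{mnev,shor}; see \cite{mat} for an exposition. This theorem has previously been applied to sign patterns in the study of minimum rank \cite{bk}.

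\begin{theorem}\label{th:two}
Deciding sign herdability of self-damped graphs with two inputs is $\forall\R$-complete.
\end{theorem}
\begin{proof}
A realization with a certificate is described by sign conditions on $A$ and $B$, a nonzero vector $y_0\ge0$, and the equations $y_{k+1}=A^\top y_k$ and $B^\top y_k=0$ for $0\le k<n$. This gives membership in $\forall\R$. For hardness, let $\chi$ be given, with $N\ge4$.

\emph{Step 1: linear relations.} Consider the following requirements on $P_1,\dots,P_N\in\R^3$. Each $\ast$ stands for its own unspecified positive coefficient.
\begin{itemize}
\item[(a)] For all $i$: $\ \ast P_i-\ast e_1-\ast e_2-\ast e_3=0$.
\item[(b)] For $\{i,j,k\}=\{1,2,3\}$: $\ \ast e_i-\ast P_i+\ast P_j+\ast P_k=0$.
\item[(c)] For $i<j<k<l$:
\[
\ast\chi_{jkl}P_i-\ast\chi_{ikl}P_j+\ast\chi_{ijl}P_k-\ast\chi_{ijk}P_l=0.
\]
\end{itemize}
These can be met if and only if $\chi$ is realizable. Given a realization, enlarge the triangle of the first three points about its centroid until all points are interior to it. Let $P_i$ be the barycentric coordinates of point $i$ in the enlarged triangle. Then (a) and (b) hold, and (c) is Cramer's rule.

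Conversely, (b) makes $P_1,P_2,P_3$ a basis. Four vectors that contain a basis have a unique linear relation up to scale. So by (c) and Cramer's rule, the signs of their four determinants agree with $\chi$ up to a common factor $\pm1$. Exchanging one index at a time extends this to all triples, with the same factor. By (a), the $P_i$ can be scaled positively into the plane of coordinate sum one. This realizes $\chi$, after a reflection if necessary.

\emph{Step 2: one transfer function.} Take $n_0=N+3$ core nodes $f_1,f_2,f_3,p_1,\dots,p_N$, representing the $e_i$ and the $P_i$. Add positive edges $u\to f_1\to f_2\to f_3$, and positive edges from each of $u,f_1,f_2$ to every $p_i$. Number the requirements $j=1,2,\dots$. For requirement $j$ add a node $c_j$ that receives an edge from the core node of each of its terms, with the sign of that term. Join $c_j$ to a common sink $z$ by its own path of $jn_0$ positive edges. Give every state a negative self-loop.

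In any realization let $\xi_v$ be the transfer function from $u$ to $v$, and let $h_j=\sum_{v\text{ core}}A_{c_jv}\xi_v$. Each $h_j$ is strictly proper, with a denominator of degree at most $n_0$. If it is nonzero, its contribution to $\xi_z$ has relative degree between $jn_0+2$ and $(j+1)n_0+1$. These ranges are disjoint, so $\xi_z=0$ if and only if all $h_j=0$.

Suppose all $h_j=0$. The functions $\xi_{f_1},\xi_{f_2},\xi_{f_3}$ have relative degrees $1,2,3$ and are independent. The equations of type (a) put each $\xi_{p_i}$ in their span, and the coordinate vectors satisfy (a)--(c).

Conversely, suppose (a)--(c) are met. Give weight $-1$ to all loops and weight $1$ to the chain $u\to f_1\to f_2\to f_3$. Use the entries of $P_i$ as the weights from $u,f_1,f_2$ into $p_i$. Then $\xi_{f_k}=(s+1)^{-k}$ and $\xi_{p_i}=\sum_k(P_i)_k\xi_{f_k}$. Using the coefficients of requirement $j$ as the weights into $c_j$ gives $h_j=0$. Hence some realization has $\xi_z=0$ if and only if $\chi$ is realizable.

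\emph{Step 3: the second input.} Let $U$ be the set of states other than $z$. Add a copy $U'$ of $U$ with the same internal edges and no edges from $u$. Copy the edges into $z$ with their signs reversed. Finally, add an input $u'$ with a positive edge to every node of $U\cup U'$. The graph has size polynomial in $N$.

A certificate is orthogonal to the column of $B$ belonging to $u'$, so it is a multiple of $e_z$. Its existence thus implies $\xi_z=0$. Conversely, take weights with $\xi_z=0$, copy their magnitudes to $U'$ and its edges into $z$, and give weight $1$ to all edges from $u'$. The two contributions of $u'$ to $z$ cancel, so $e_z$ is a certificate. The graph is therefore sign herdable if and only if $\chi$ is not realizable.
\end{proof}

\section{Conclusion}\label{sec:conc}

For a self-damped graph with one input, sign herdability is determined by input connectability and the signs of the edges from each distance layer to the next. The states that are strictly herdable for all weights are those that precede the first non-uniform layer. The same test decides herdability for all weights in single-input signed consensus, directed or symmetric. Both hypotheses of the main theorem matter: without damping the layer condition is not necessary, and with a second input the decision problem is $\forall\R$-complete.

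\end{document}
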